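# Cluster inference at the detection boundary: an all-or-nothing law for true discovery proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

A significant cluster in a brain map contains at least one active voxel. Methods for the true discovery proportion (TDP) raise this count, but they say little about clusters whose size is close to the extent threshold. We show that, for Gaussian maps, this weakness can be removed. We give simultaneous finite-sample TDP bounds, valid for every signal and every correlation matrix, in which the size of the mask is replaced by the total volume of the significant clusters. For short-range stationary noise on growing masks, these bounds lead to an all-or-nothing law. Let $\kappa$ be the energy of the signal divided by the energy needed for detection. If $\kappa<1$, no valid method can reliably certify a single active voxel. If $\kappa>1$, our bound recovers the number of active voxels in all regions at once, up to a vanishing fraction of the active set. The same recovery is possible whenever ordinary cluster extent inference finds the signal and makes no error. In contrast, a method that is monotone in the $z$-scores, or that comes from closed testing with self-contained local tests, certifies at most a fraction $1-1/\kappa$ of the active set. The standard TDP methods, including those based on permutations, are of this kind.

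## 1 Introduction

Cluster extent inference declares a connected set of supra-threshold voxels significant if it has more than $k$ elements (Friston et al., 1994). What it guarantees is that the cluster is not entirely inactive. Researchers usually want to conclude much more, namely that the cluster is mostly active and shows where the signal is (Woo et al., 2014).

Goeman et al. (2023) took a substantial step in this direction. By closed testing they obtained, at no cost in $\alpha$, a lower confidence bound for the TDP of every region. Their bound counts the voxels that must be deleted to break a cluster into pieces of size at most $k$. It certifies one voxel in a cluster of size $k+1$, and never more than a fraction of order $k^{-1/d}$ in dimension $d$. Other simultaneous TDP bounds use the Simes test (Rosenblatt et al., 2018), permutations (Andreella et al., 2023; Vesely et al., 2023), or families of reference regions (Blanchard et al., 2020; Durand et al., 2020; Périer et al., 2026). These can give high TDP for large or intense activations.

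The hard case is an activation that is only just detectable. It is tempting to think that finding it uses up the evidence, so that none is left to say how much of it is real. In this paper we show that this is false. There are three main results.

1. *Clusters that are significant with a small margin have few inactive voxels.* We bound their number explicitly, with a multiplicity term that involves the total significant volume and not the volume of the mask (Theorems 1 and 2).

2. *Quantification is asymptotically no harder than detection.* As soon as the signal exceeds the detection boundary, nearly all active voxels can be certified, simultaneously in all regions (Theorem 3).

3. *The usual constructions cannot achieve this.* Every monotone method, and every method built from self-contained local tests, gives up a part of the activation that carries the full energy needed for detection (Theorem 4).

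Several ingredients have a history. That evidence in excess of a selection threshold can be used again is the idea of conditional selective inference (Fithian et al., 2014). It was applied to aggregate tests by Heller et al. (2019), to effect sizes of detected regions by Benjamini et al. (2019), and to peaks by Green and Taylor (2025). Goeman and Solari (2024) relate it to unconditional error control. Levels that depend on the number of selected families appear in Benjamini and Bogomolov (2014). Closest to our construction is the locally simultaneous inference of Zrnic and Fithian (2024), who correct for everything that could have been selected in a neighborhood of the data. We borrow their device of nesting three selected sets. Their neighborhood comes from a confidence region, which in the supremum norm has radius of order $\sqrt{\log m}$ for a mask of $m$ voxels. We need a radius that can tend to zero, and obtain it by a different argument. The detection boundary itself is known in closely related models (Arias-Castro et al., 2011; Enikeeva et al., 2020), and Arias-Castro and Grimmett (2013) studied the detection power of the largest cluster. Our contribution concerns what can be certified above that boundary.

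All proofs are in Appendix A.

## 2 Motivating example

Consider a mask of $m$ voxels with independent standard normal noise, and a cube at an unknown location on which the mean is a constant $\mu>0$. The cube becomes detectable when it has about $n^*=2\log(m)/\mu^2$ voxels. Suppose that it has $\kappa n^*$ voxels. Table 1 gives the fraction of the cube that can be certified as $m\to\infty$.

**Table 1.** Limiting TDP bound for a fully active cube. The upper bounds hold outside an event of probability $\alpha+o(1)$.

| | $\kappa=0.9$ | $\kappa=1.1$ | $\kappa=2$ | $\kappa=10$ |
|---|---|---|---|---|
| $k$-separator bound, fixed cluster-forming threshold | 0 | 0 | 0 | 0 |
| Any monotone or self-contained method, at most | 0 | 9.1% | 50% | 90% |
| This paper | 0 | 100% | 100% | 100% |

The second row has a simple cause. Imagine that the mask is covered with cubes that are active except for a part of just under $n^*$ voxels. In one of them, noise will imitate the missing part. A monotone method that certifies the true cube must certify this imitation too.

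However, a map that produces one such imitation also produces very many near misses, and these can be counted. If few locations come close to the observed cluster, then the cluster is not the luckiest of many partly inactive candidates. Section 4 turns this observation into an inequality.

## 3 Classic cluster inference

### 3.1 Voxels and $z$-scores

The mask is a finite set $M\subset\mathbb Z^d$ with $m$ elements. Voxels $v,w$ are neighbors if $\|v-w\|_\infty\le1$, and a *cluster* is a connected set of voxels. A *component* of a set is a maximal cluster in it.

We observe $z$-scores $\mathbf x=\mu+\boldsymbol\varepsilon$, where $\mu\in\mathbb R^M$ is unknown and $\boldsymbol\varepsilon\sim N(0,\Sigma)$ with $\Sigma_{vv}=1$. The active set is $A=\{v:\mu_v>0\}$. In Section 4 the only knowledge of $\Sigma$ that we use is a number $q$ with
$$
\max_{v\in M}\sum_{w\in M}|\Sigma_{vw}|\le q .
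$$
We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\bar\Phi=1-\Phi$. For a scalar $c$, the vector $x-c$ has entries $x_v-c$.

### 3.2 Selection rules

A *selection rule* is a Borel map $S$ from $\mathbb R^M$ to the subsets of $M$ such that $S(x)\subseteq S(y)$ whenever $x\le y$ coordinatewise.

The main example is the *extent rule* with thresholds $z$ and $k$. Here $S(x)$ is the union of the components of $\{v:x_v>z\}$ with more than $k$ voxels. Classic cluster inference chooses $k$ so that the event
$$
\mathcal G=\{\text{no cluster of $k+1$ inactive voxels has all its $z$-scores above $z$}\}
$$
has probability at least $1-\alpha$. Cluster mass and scan statistics with fixed critical values also define selection rules.

### 3.3 True discovery guarantees

Following Goeman and Solari (2011), we call nonnegative statistics $\mathbf a(V)$, $V\subseteq M$, *valid at level $\alpha$* if, for every $\mu$,
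$$
\mathrm P\big(\mathbf a(V)\le|V\cap A|\text{ for all }V\subseteq M\big)\ge1-\alpha. \tag{1}
$$
The TDP bound for $V$ is $\mathbf a(V)/|V|$. The maximum of two valid bounds is valid at the sum of their levels.

## 4 Bounds that do not pay for the mask

### 4.1 Lowering the $z$-scores

If many inactive voxels have high $z$-scores, then lowering them slightly makes the data much more likely. The following lemma makes this precise.

**Lemma 1.** *Let $F\subseteq M$, let $\delta>0$, and let $\psi:\mathbb R\to[0,1]$ be continuously differentiable. Put*
$$
s_v(x)=\min_{|y-x|\le\delta}\{(y-\mu_v)\psi(y)-\psi'(y)\}.
$$
*Let $f,g\ge0$ be Borel functions on $\mathbb R^M$ with $f(x)\le g(y)$ whenever $\|x-y\|_\infty\le\delta$. Then*
$$
\mathrm E\Big[f(\mathbf x)\exp\Big(\frac\delta q\sum_{v\in F}s_v(\mathbf x_v)\Big)\Big]\le\mathrm E\,g(\mathbf x).
$$

### 4.2 Windows

Before seeing the data, fix a selection rule $S$, a number $\delta>0$ and a threshold $t\in\mathbb R$. For each voxel $u$, also fix weights $w_u(D)\ge0$ on *windows* $D\subseteq M$, with $\sum_Dw_u(D)\le1$. Define
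$$
\mathbf n=|S(\mathbf x)|,\qquad
\mathbf w(D)=\max_{u\in S(\mathbf x-2\delta)}w_u(D),\qquad
\mathbf R_D=\{v\in D:\mathbf x_v>t+2\delta\},
$$
where an empty maximum is 0. Thus $\mathbf n$ is the selected volume, and windows are anchored at voxels that stay selected when the map is lowered by $2\delta$. Let
$$
\boldsymbol\zeta(D)=\frac1{\Phi(t)}\Big\{\bar\Phi(t)\,|D\setminus\mathbf R_D|+\frac q\delta\log\frac{\mathbf n}{\alpha\,\mathbf w(D)}\Big\}, \tag{2}
$$
with $\boldsymbol\zeta(D)=\infty$ if $\mathbf w(D)=0$. The first term is an estimate in the style of Storey (2002). The second is the price of selection.

**Theorem 1.** *For every $\mu$, with probability at least $1-\alpha$, we have $|\mathbf R_D\setminus A|\le\boldsymbol\zeta(D)$ for all $D$. Consequently,*
$$
\mathbf a(V)=\max_{D_1,\dots,D_J\text{ disjoint}}\ \sum_{j=1}^J\big(|V\cap\mathbf R_{D_j}|-\boldsymbol\zeta(D_j)\big)_+ \tag{3}
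$$
*is valid at level $\alpha$.*

There is no need to find the maximum in (3), since any choice of disjoint windows gives a valid bound. The bound is not monotone in the data: raising $z$-scores elsewhere in the map can increase $\mathbf n$.

Our default is the *box weights*. A box is a product of integer intervals, intersected with $M$. It gets weight $(2R+2)^{-2d-2}$ at $u$, where $R$ is the smallest integer such that the box lies in $u+[-R,R]^d$. At most $(2R+1)^{2d}$ boxes have a given $R$, so these weights sum to less than 1.

### 4.3 Significant clusters

Now take the extent rule, so that $\mathbf n$ is the total volume of the classically significant clusters. Call $C$ *significant with margin* if it is a component of $\{v:\mathbf x_v>z+2\delta\}$ with $|C|>k$. Let $D_C$ be its bounding box. Let $\mathbf h(C)$ count the voxels with $\mathbf x_v\le z+4\delta$ in the classically significant cluster that contains $C$.

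**Theorem 2.** *Let $z\ge0$ and $p=\bar\Phi(z)$. For every $\mu$, each of the following statements holds with probability at least $1-\alpha$, simultaneously for all $C$ that are significant with margin.*

*(i) If $k\ge p^{-1/d}$, then, with $c_d$ depending only on $d$,*
$$
\frac{|C\setminus A|}{|C|}\le c_d\Big(1+\frac q\delta\Big)p^{1/d}+\frac{2q\log(\mathbf n/\alpha)}{\delta\,|C|}.
$$

*(ii)*
$$
|C\setminus A|\le\frac1{1-p}\Big\{p\,|D_C\setminus C|+\frac q\delta\Big(\log\frac{\mathbf n}\alpha+(2d+2)\log(2|C|)\Big)\Big\}.
$$

*(iii)*
$$
|C\setminus A|\le\frac{q}{\delta(z+\delta)}\Big\{\log\frac{\mathbf n}\alpha+\mathbf h(C)\log2\Big\}.
$$

Statement (i) applies to every shape. Statement (ii) is better for compact clusters, and (iii) for clusters with few voxels near the threshold.

None of the bounds requires $|C|$ to be much larger than $k$. For example, let $k\to\infty$ with $z,q,\delta$ fixed and $\log\mathbf n=o(k)$. Then (i) gives TDP at least $1-c_d(1+q/\delta)p^{1/d}-o(1)$ even if $|C|=k+1$. If $|D_C|=O(|C|)$, then (ii) gives $1-O(p)-o(1)$.

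## 5 The all-or-nothing law

### 5.1 Asymptotic model

Let $M=\{1,\dots,N\}^d$ with $N\to\infty$, and write $L=\log m$. The noise is the restriction to $M$ of a fixed stationary centered Gaussian field on $\mathbb Z^d$ with unit variance and correlation function $\rho$. We assume that $q=\sum_v|\rho(v)|$ is finite and that the spectral density $\sum_v\rho(v)e^{i\langle v,\omega\rangle}$ is positive for all $\omega$. Put $q_0=\sum_v\rho(v)$.

The signal has a profile, an amplitude and a location.

- The *profile* $\theta$ is a bounded function on $\mathbb R^d$. It is positive and continuous on a nonempty bounded open set $O$ with Lipschitz boundary, and zero elsewhere.
- The *amplitude* $\beta$ may depend on $m$, with $1\le\beta=o(\sqrt L)$. This ranges from a constant up to just below the order at which single voxels are detectable.
- The *location* $u$ lies in the grid $G$ of points of $\ell\mathbb Z^d$ at distance at least $\ell$ from $\mathbb Z^d\setminus M$, where $\ell=\lceil L^2\rceil$. Our procedures make no use of this grid.

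With $r=(L/\beta^2)^{1/d}\to\infty$, we set
$$
\mu_v=\beta\,\theta\Big(\frac{v-u}r\Big),\qquad \kappa=\frac1{2q_0}\int\theta^2 .
$$
Then $|A|\sim|O|\,r^d$ and $\sum_v\mu_v^2\sim2\kappa q_0\log m$.

We judge a bound by its largest shortfall over all regions,
$$
\Delta(\mathbf a)=\max_{V\subseteq M}\frac{|V\cap A|-\mathbf a(V)}{|A|}.
$$

### 5.2 Detection implies quantification

We use (3) with box weights and
$$
\delta=\beta^2L^{-1+1/(4d)},\qquad \Phi(t)=L^{-1/(8d)},\qquad\text{level }1/L. \tag{4}
$$
Since the level tends to zero, the bound can be added to any other analysis at a vanishing cost in $\alpha$. The tuning involves $\beta$, but not the profile or the location.

Besides the extent rule we consider a *scan rule*. Fix nonnegative step functions $g_1,g_2,\dots$ that are dense among the nonnegative functions in $L^2(\mathbb R^d)$, with $g_j$ supported in $[-j,j]^d$. For $v,w\in M$ put $g_{j,w}(v)=g_j((v-w)/r)$, and let $\sigma_{j,w}^2$ be the variance of $\langle g_{j,w},\boldsymbol\varepsilon\rangle$. The rule is
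$$
S(x)=\big\{w\in M:\langle g_{j,w},x\rangle>\sigma_{j,w}\sqrt{2\log(mL)}\ \text{ for some }j\le L\big\}.
$$

**Theorem 3.** *Let $\mathbf a$ be given by (3) and (4). For every profile, every sequence of locations and every $\eta>0$, the following hold.*

*(i) With the scan rule, if $\kappa>1$, then $\mathrm P(\Delta(\mathbf a)>\eta)\to0$.*

*(ii) With the extent rule, $\beta=1$, any fixed $z$ and $k=O(L)$,*
$$
\mathrm P\big(\mathcal G\text{ holds, some cluster is classically significant, and }\Delta(\mathbf a)>\eta\big)\to0 .
$$

In (ii), significance refers to the original threshold $z$, so the margin costs no power in the limit. The condition $k=O(L)$ is the usual size of the extent threshold. For independent noise it holds at all subcritical $z$ (Arias-Castro and Grimmett, 2013).

The theorem also gives a region to report. Let $\hat V$ maximize $2\mathbf a(V)-|V|$. If $\Delta(\mathbf a)\le\eta$ and the event in (1) holds, then
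$$
2|\hat V\cap A|-|\hat V|\ \ge\ 2\mathbf a(\hat V)-|\hat V|\ \ge\ (1-2\eta)|A|.
$$
Hence $\hat V$ differs from $A$ in at most $2\eta|A|$ voxels, and its TDP bound is $1-O(\eta)$.

## 6 Upper bounds

We now show that the boundary $\kappa=1$ is sharp, and that the usual constructions cannot match Theorem 3. Procedures may use auxiliary data that are independent of $\mathbf x$ and whose law does not involve $\mu$. An example is the set of residual images in a Gaussian group study.

Call $\mathbf a$ *monotone* if each $\mathbf a(V)$ is nondecreasing in $\mathbf x$.

Call $\mathbf a$ *self-contained* if there are level-$\alpha$ tests $\boldsymbol\phi_W$ of the hypotheses "$\mu_v=0$ for all $v\in W$", with $\boldsymbol\phi_W$ using no $z$-scores outside $W$, such that
$$
\mathbf a(V)\le|V\setminus W|\quad\text{whenever }\boldsymbol\phi_W=0. \tag{5}
$$
Closed testing with such local tests satisfies (5), and so does any shortcut for it. This covers the full and shortcut procedures of Goeman et al. (2023). It also covers those of Rosenblatt et al. (2018), Durand et al. (2020), Andreella et al. (2023) and Vesely et al. (2023).

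**Theorem 4.** *In the model of Section 5.1, let the location be uniform on $G$. Let $\mathbf a$ satisfy (1) for all $\mu\ge0$, at a fixed level $\alpha$. It may depend on $\rho$, $\theta$ and $\beta$.*

*(i) If $\kappa<1$, then $\mathrm P(\mathbf a(V)>0\text{ for some }V)\le\alpha+o(1)$.*

*(ii) If $\kappa>1$ and $\mathbf a$ is monotone or self-contained, then for every $\eta>0$,*
$$
\mathrm P\Big(\frac{\mathbf a(A)}{|A|}>1-\frac1\kappa+\eta\Big)\le\alpha+o(1).
$$

Part (i) is the familiar detection bound, included for completeness. The constant in (ii) cannot be improved in general. It is attained when $\theta$ is constant on a box, $\rho\ge0$ and $\beta\to\infty$ (Section A.6).

Theorems 3 and 4 together determine the best certifiable fraction of the active set. It is 0 for $\kappa<1$ and 1 for $\kappa>1$. For monotone or self-contained methods it tends to 0 as $\kappa\downarrow1$.

## 7 Discussion

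For Gaussian maps, a compact activation that can be detected can also be quantified and localized almost completely. The search over the mask costs a term $\log m$ in detection, and this cost does not have to be paid again when active voxels are counted.

This agrees with the result that only closed testing procedures are admissible (Goeman et al., 2021). Our bound can be embedded in closed testing like any other. By Theorem 4, however, the resulting local tests must use $z$-scores outside the set they test. Here that makes a first-order difference.

The results have limits. They use Gaussian noise at active as well as inactive voxels, which is more than permutation tests assume. The gain arises when $\log\mathbf n$ is small compared with $\log m$. Theorems 1 and 2 hold in finite samples, but their constants are not optimized. In smooth fMRI maps $q$ can be as large as $k$, and we do not expect the present bounds to help for clusters of size near $k$ in such maps. Finally, we have not determined the best certifiable fraction at $\kappa=1$, or for amplitudes that tend to zero.

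## A Proofs of Theorems and Lemmas

### A.1 Proof of Lemma 1

Write $\mathbf x=\mu+B\boldsymbol\xi$, where $BB^\top=\Sigma$ and $\boldsymbol\xi$ has the standard normal density $\varphi_m$ on $\mathbb R^M$. Let $\Psi(x)$ have entries $\psi(x_v)$ for $v\in F$ and 0 otherwise. The vector field
$$
b(\xi)=-B^\top\Psi(\mu+B\xi)
$$
is bounded and continuously differentiable. It therefore generates a flow of diffeomorphisms $\Gamma_\tau$ of $\mathbb R^M$. Let $J_\tau$ be the Jacobian determinant, and put $x(\tau)=\mu+B\Gamma_\tau\xi$.

We have $x'(\tau)=-\Sigma\Psi(x(\tau))$, so each coordinate moves with speed at most $q$. With $T=\delta/q$, it follows that $\|x(\tau)-x(0)\|_\infty\le\delta$ for $0\le\tau\le T$. By Liouville's formula and $\Sigma_{vv}=1$,
$$
\begin{aligned}
\frac{d}{d\tau}\log\{\varphi_m(\Gamma_\tau\xi)J_\tau(\xi)\}
&=-\langle\Gamma_\tau\xi,b(\Gamma_\tau\xi)\rangle+\operatorname{div}b(\Gamma_\tau\xi)\\
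&=\sum_{v\in F}\big\{(x_v(\tau)-\mu_v)\psi(x_v(\tau))-\psi'(x_v(\tau))\big\}\\
&\ge\sum_{v\in F}s_v(x_v(0)).
\end{aligned}
$$
Integrate over $[0,T]$ and use $f(x(0))\le g(x(T))$ to get
$$
f(x(0))\exp\Big(T\sum_{v\in F}s_v(x_v(0))\Big)\varphi_m(\xi)\le g(\mu+B\Gamma_T\xi)\,\varphi_m(\Gamma_T\xi)\,J_T(\xi).
$$
Now integrate over $\xi$. By a change of variables, the right-hand side gives $\mathrm E\,g(\mathbf x)$. ∎

### A.2 Proof of Theorem 1

We first choose $\psi$. The function
$$
\psi_c(y)=\Phi(y\wedge c)\,\bar\Phi(y\vee c)/\varphi(y)
$$
is the solution of Stein's equation for a half-line. It is absolutely continuous, takes values in $(0,\sqrt{2\pi}/4]$, and satisfies
$$
y\psi_c(y)-\psi_c'(y)=\Phi(c)-\mathbb 1\{y\le c\}\qquad(y\ne c)
$$
(Chen et al., 2011, Lemmas 2.2 and 2.3). Let $\psi=\delta^{-1}\int_t^{t+\delta}\psi_c\,dc$. Then
$$
y\psi(y)-\psi'(y)=\frac1\delta\int_t^{t+\delta}\big(\Phi(c)-\mathbb 1\{y\le c\}\big)\,dc\ \ge\ \Phi(t)-\mathbb 1\{y\le t+\delta\}.
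$$
The integral is continuous in $y$, so $\psi$ is continuously differentiable. For $v\notin A$ we have $-\mu_v\psi\ge0$, and therefore
$$
s_v(x)\ge\Phi(t)-\mathbb 1\{x\le t+2\delta\}. \tag{6}
$$

Next, with $0/0=0$, define
$$
f_u(x)=\frac{\mathbb 1\{u\in S(x-2\delta)\}}{|S(x)|},\qquad
g_u(y)=\frac{\mathbb 1\{u\in S(y-\delta)\}}{|S(y-\delta)|}. \tag{7}
$$
If $\|x-y\|_\infty\le\delta$, then $S(x-2\delta)\subseteq S(y-\delta)\subseteq S(x)$, so $f_u(x)\le g_u(y)$. Moreover, $\sum_ug_u\le1$. Applying Lemma 1 with the fixed sets $F=D\setminus A$ gives
$$
\mathrm E\sum_u\sum_Dw_u(D)f_u(\mathbf x)\exp\Big(\frac\delta q\sum_{v\in D\setminus A}s_v(\mathbf x_v)\Big)\le1.
$$
By Markov's inequality, with probability at least $1-\alpha$ every term is at most $1/\alpha$. On this event, by (6), every $D$ with $\mathbf w(D)>0$ satisfies
$$
\Phi(t)|\mathbf R_D\setminus A|-\bar\Phi(t)|D\setminus\mathbf R_D|\ \le\sum_{v\in D\setminus A}s_v(\mathbf x_v)\ \le\ \frac q\delta\log\frac{\mathbf n}{\alpha\,\mathbf w(D)}.
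$$
This is the first claim. It implies that the $j$th term of (3) is at most $|V\cap D_j\cap A|$. Since the windows are disjoint, the sum is at most $|V\cap A|$. ∎

### A.3 Proof of Theorem 2

A cluster $C$ that is significant with margin lies in $S(\mathbf x-2\delta)$. In (i) and (ii) we use Theorem 1 with $t=z$, so that $C\subseteq\mathbf R_D$ whenever $C\subseteq D$.

*(i)* Partition $\mathbb Z^d$ into cubic blocks of side $b=\lceil p^{-1/d}\rceil$. A connected set of $j$ blocks containing a given block is the range of a walk with $2j$ steps from that block, pauses allowed. There are thus at most $9^{dj}$ such sets. Give each connected set of $j$ blocks that covers $u$ the weight $(2\cdot9^d)^{-j}$ at $u$, and assign this weight to its intersection with $M$. The total weight at $u$ is at most 1.

The cluster $C$ is the range of a walk with $2|C|$ steps, and any $b$ consecutive steps meet at most $2^d$ blocks. Since $b\le k<|C|$, the number of blocks that meet $C$ is
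$$
j\le2^d\lceil2|C|/b\rceil\le3\cdot2^d|C|/b .
$$
The corresponding window has $|D|\le jb^d$ and $\log(1/\mathbf w(D))\le j\log(2\cdot9^d)$. Insert these in (2), and use $\Phi(z)\ge1/2$ and $p^{-1/d}\le b\le2p^{-1/d}$.

*(ii)* Use box weights. For $u\in C$, the box $D_C$ lies within distance $|C|-1$ of $u$. Hence $\mathbf w(D_C)\ge(2|C|)^{-2d-2}$, and (2) gives the claim.

*(iii)* Let $K_c(u,x)$ be the component of $\{v:x_v>c\}$ containing $u$, or the empty set if $x_u\le c$. Put
$$
h(u,x)=|\{v\in K_z(u,x):x_v\le z+4\delta\}|,\qquad
Q(u,y)=\{v\in K_{z+\delta}(u,y):y_v\le z+3\delta\}.
$$
Let $\mathcal C(u,y)$ consist of the sets obtained by deleting a subset of $Q(u,y)$ from $K_{z+\delta}(u,y)$ and taking the component of $u$. It has at most $2^{|Q(u,y)|}$ members.

Suppose that $\|x-y\|_\infty\le\delta$ and $u\in S(x-2\delta)$. Then
$$
K_{z+2\delta}(u,x)\subseteq K_{z+\delta}(u,y)\subseteq K_z(u,x).
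$$
Every voxel of the middle set with $x_v\le z+2\delta$ belongs to $Q(u,y)$, so $K_{z+2\delta}(u,x)\in\mathcal C(u,y)$. Also $|Q(u,y)|\le h(u,x)$. With $f_u,g_u$ as in (7), the functions
$$
f_{u,C}(x)=f_u(x)\,\mathbb 1\{K_{z+2\delta}(u,x)=C\}\,2^{-h(u,x)},\qquad
g_{u,C}(y)=g_u(y)\,\mathbb 1\{C\in\mathcal C(u,y)\}\,2^{-|Q(u,y)|}
$$
therefore satisfy the condition of Lemma 1, and $\sum_{u,C}g_{u,C}\le1$.

Apply the lemma with $\psi\equiv1$ and $F=C\setminus A$, sum over $u$ and $C$, and use Markov's inequality. With probability at least $1-\alpha$, every $C$ that is significant with margin satisfies
$$
\frac\delta q\sum_{v\in C\setminus A}(\mathbf x_v-\delta)\le\log\frac{\mathbf n}\alpha+\mathbf h(C)\log2 .
$$
Each summand exceeds $z+\delta$. ∎

### A.4 Proof of Theorem 3

We use three lemmas. Call a function on $\mathbb R^d$ *regular* if it is bounded, compactly supported and almost everywhere continuous.

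**Lemma 2.** *If $g,\tilde g$ are regular and $c$ is absolutely summable on $\mathbb Z^d$, then, as $r\to\infty$,*
$$
r^{-d}\sum_{v,w\in\mathbb Z^d}g(v/r)\,\tilde g(w/r)\,c(v-w)\to\Big(\sum_jc(j)\Big)\int g\tilde g .
$$

*Proof.* For a fixed lag $j$, the sum $r^{-d}\sum_vg(v/r)\tilde g((v-j)/r)$ is the integral of a step function that converges to $g\tilde g$ almost everywhere. By dominated convergence it tends to $\int g\tilde g$. These sums are bounded uniformly in $j$ and $r\ge1$, so we may multiply by $c(j)$, sum over $j$ and pass to the limit. ∎

The next lemma says that it suffices to select the right place, and not too much else.

**Lemma 3.** *Use any selection rule with box weights and the tuning (4), and fix $c>0$. Let $\mathcal F$ be the event that $\mathbf n\le L^c$ and that $S(\mathbf x-2\delta)$ has a voxel within distance $L^c$ of $u$. Then $\mathrm P(\mathcal F,\ \Delta(\mathbf a)>\eta)\to0$.*

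*Proof.* Choose disjoint closed boxes $B_1,\dots,B_J\subset O$ of total volume at least $(1-\eta/2)|O|$. By continuity, $\theta\ge\theta_0>0$ on them. Put $D_j=(u+rB_j)\cap\mathbb Z^d\subseteq A$.

We have $\delta=o(\beta)$, $\beta\ge1$ and $t\to-\infty$. For large $m$, therefore,
$$
\frac{\mathrm E|D_j\setminus\mathbf R_{D_j}|}{\Phi(t)}\le|D_j|\,\frac{\Phi(t-\theta_0/2)}{\Phi(t)}=o(r^d).
$$
By Markov's inequality, both $|D_j\setminus\mathbf R_{D_j}|$ and the first term of (2) are $o_{\mathrm P}(r^d)$.

On $\mathcal F$ the logarithm in (2) is $O(\log L)$. The second term of (2) is then
$$
O\Big(\frac{\log L}{\delta\,\Phi(t)}\Big)=O\big(r^dL^{-1/(8d)}\log L\big)=o(r^d).
$$
Finally, for every $V$,
$$
|V\cap A|-\mathbf a(V)\le\Big|A\setminus\bigcup_j\mathbf R_{D_j}\Big|+\sum_j\boldsymbol\zeta(D_j).
$$
On $\mathcal F$ the right-hand side is at most $(\eta/2+o_{\mathrm P}(1))|A|$. ∎

The last lemma shows that the margin does not affect true clusters.

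**Lemma 4.** *In the setting of Theorem 3(ii), let $\mathcal E(c)$ be the event that a component of $\{v:\mathbf x_v>c\}$ with more than $k$ voxels meets $A$. Then $\mathrm P(\mathcal E(z)\setminus\mathcal E(z+2\delta))\to0$.*

*Proof.* Let $\sigma^2>0$ be the minimum of the spectral density. Then $\Sigma-\sigma^2I$ is positive semidefinite. We may thus write $\boldsymbol\varepsilon=\boldsymbol\varepsilon'+\sigma\boldsymbol\xi$, with $\boldsymbol\xi$ white noise independent of $\boldsymbol\varepsilon'$. Condition on $\boldsymbol\varepsilon'$, which makes the $z$-scores independent.

The event $\mathcal E(z)$ can be decided sequentially. First reveal the $z$-scores in $A$. Then consider the components of revealed supra-threshold voxels that meet $A$, and reveal their neighbors one at a time. Stop when one of these components has more than $k$ voxels, or when no unrevealed neighbor remains.

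Let $\partial A$ be the set of voxels of $A$ with a neighbor outside $A$. Since $O$ has Lipschitz boundary, $|\partial A|=O(r^{d-1})$. Every voxel revealed outside $A$ is a neighbor of a component that meets $\partial A$. Before the last step there are at most $|\partial A|$ such components, each of size at most $k$. The number of revealed voxels is therefore at most
$$
n_0=|A|+3^dk\,|\partial A|=O(L^{2-1/d}).
$$

The same algorithm applied to $\mathbf x-2\delta$ decides $\mathcal E(z+2\delta)$. By the chain rule, the Kullback–Leibler divergence between the laws of the two sequences of revealed values is at most $n_0(2\delta)^2/(2\sigma^2)$. Pinsker's inequality, averaged over $\boldsymbol\varepsilon'$, gives
$$
\mathrm P(\mathcal E(z))-\mathrm P(\mathcal E(z+2\delta))\le\delta\sqrt{n_0}/\sigma=O(L^{-1/(4d)}).
$$
The events are nested, which proves the claim. ∎

*Proof of Theorem 3(i).* Since $\int\theta^2>2q_0$, we can fix $j$ such that $g=g_j$ satisfies $(\int g\theta)^2>2q_0\int g^2$. By Lemma 2 and $\delta=o(\beta)$, the unit-variance normal variable $\langle g_{j,u},\mathbf x-2\delta\rangle/\sigma_{j,u}$ has mean
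$$
(1+o(1))\sqrt L\;\frac{\int g\theta}{(q_0\int g^2)^{1/2}}.
$$
This exceeds $\sqrt{2\log(mL)}$ by an amount that tends to infinity. So $u\in S(\mathbf x-2\delta)$ with probability tending to 1.

It remains to bound $\mathbf n$. Only $O((Lr)^d)=O(L^{d+1})$ voxels $w$ have a template $g_{j,w}$, $j\le L$, whose support meets $A$. Every other template exceeds its threshold with probability at most $1/(mL)$, and there are at most $mL$ templates. Hence $\mathrm E\,\mathbf n=O(L^{d+1})$, and $\mathbf n\le L^{d+2}$ with probability tending to 1. Lemma 3 completes the proof. ∎

*Proof of Theorem 3(ii).* Suppose that $\mathcal G$ holds. Every voxel of $S(\mathbf x)$ lies in a supra-threshold cluster of $k+1$ voxels, and that cluster must meet $A$. Hence $\mathbf n\le(2k+1)^d|A|=O(L^{d+1})$.

If in addition some cluster is classically significant, then $\mathcal E(z)$ holds. By Lemma 4, so does $\mathcal E(z+2\delta)$, outside an event of vanishing probability. In that case $S(\mathbf x-2\delta)$ meets $A$, and Lemma 3 applies. ∎

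### A.5 Proof of Theorem 4

The following lemma uses the standard truncated second moment method.

**Lemma 5.** *Let $g$ be regular with $0<\int g^2<2q_0$, and put $h_u(v)=\beta g((v-u)/r)$. For any $\nu\in\mathbb R^M$, let $\mathrm Q_0$ and $\mathrm Q_u$ be the laws of $\mathbf x$ with means $\nu$ and $\nu+h_u$. The total variation distance between $\mathrm Q_0$ and $|G|^{-1}\sum_{u\in G}\mathrm Q_u$ does not depend on $\nu$, and it tends to 0.*

*Proof.* By translation we may take $\nu=0$. We work with the noise on all of $\mathbb Z^d$, which can only increase the distance. By Wiener's lemma, the reciprocal of the spectral density has absolutely summable Fourier coefficients $\gamma$. Convolution with $\gamma$ inverts convolution with $\rho$, and $\sum_v\gamma(v)=1/q_0$.

Let $\mathbf y_u=\langle\gamma*h_u,\boldsymbol\varepsilon\rangle$. Then
$$
\operatorname{Cov}(\mathbf y_u,\boldsymbol\varepsilon_v)=h_u(v),\qquad
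c_{uu'}:=\operatorname{Cov}(\mathbf y_u,\mathbf y_{u'})=\langle h_u,\gamma*h_{u'}\rangle .
$$
The likelihood ratio for the shift $h_u$ is $\Lambda_u=\exp(\mathbf y_u-s^2/2)$, where $s^2=c_{uu}$. By Lemma 2, $s^2\sim2\kappa'L$ with $\kappa'=\int g^2/(2q_0)<1$. For large $m$ the supports of the $h_u$ are at least $\ell/2$ apart, so
$$
\sum_{u'\ne u}|c_{uu'}|\le\|h_u\|_1\|h_u\|_\infty\sum_{\|v\|_\infty\ge\ell/2}|\gamma(v)|=:c^*=o(L).
$$

Put $\tilde\Lambda_u=\Lambda_u\mathbb 1\{\mathbf y_u\le s^2+L^{3/4}\}$. Then
$$
\mathrm E\tilde\Lambda_u=\Phi(L^{3/4}/s)\to1,\qquad
\mathrm E\tilde\Lambda_u^2\le e^{s^2/2+L^{3/4}},\qquad
\mathrm E\tilde\Lambda_u\tilde\Lambda_{u'}\le e^{|c_{uu'}|}.
$$
The function $e^x-1$ is superadditive on $[0,\infty)$, and $|G|=e^{L-o(L)}$. Therefore
$$
\mathrm E\Big(\frac1{|G|}\sum_u\tilde\Lambda_u\Big)^2\le1+\frac{e^{s^2/2+L^{3/4}}+e^{c^*}}{|G|}\to1 .
$$
So the average of the $\tilde\Lambda_u$ tends to 1 in mean square. Since $\mathrm E(\Lambda_u-\tilde\Lambda_u)\to0$, the average of the $\Lambda_u$ tends to 1 in mean. ∎

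Independent auxiliary data do not change this distance.

*Proof of Theorem 4(i).* Under $\mu=0$, the event that some $\mathbf a(V)$ is positive has probability at most $\alpha$. Apply Lemma 5 with $g=\theta$ and $\nu=0$. ∎

*Proof of Theorem 4(ii).* Choose positive integers $j,K$ with $1/\kappa-\eta/2<j/K<1/\kappa$. Cut $O$ by parallel hyperplanes into $K$ slabs of equal volume. Let $O'$ be the union of the $j$ slabs on which $\int\theta^2$ is smallest. Then $g=\theta\mathbb 1_{O'}$ is regular, and
$$
\int g^2\le\frac jK\,2q_0\kappa<2q_0 .
$$

Write $\mu^u$, $A_u$ and $\mathrm P_u$ for the mean, the active set and the law of the data when the location is $u$. Let $h_u$ be as in Lemma 5, and let $B_u\subseteq A_u$ be the support of $\mu^u-h_u$. Then $|B_u|/|A_u|\to1-j/K$. It therefore suffices to show that the events $\mathcal E_u=\{\mathbf a(A_u)>|B_u|\}$ satisfy
$$
\frac1{|G|}\sum_{u\in G}\mathrm P_u(\mathcal E_u)\le\alpha+o(1). \tag{8}
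$$

We place an incomplete copy of the signal at every location, taking
$$
\nu=\sum_{u\in G}(\mu^u-h_u)\ge0 .
$$
For large $m$ the sets $A_u$ are disjoint. The active set of $\nu$ then meets $A_u$ exactly in $B_u$.

Suppose first that $\mathbf a$ is monotone, and let $\mathcal E=\bigcup_u\mathcal E_u$. By (1), $\mathrm Q_0(\mathcal E)\le\alpha$. Since $\mu^u\le\nu+h_u$, monotonicity gives $\mathrm P_u(\mathcal E_u)\le\mathrm Q_u(\mathcal E)$. Averaging over $u$ and applying Lemma 5 proves (8).

Suppose next that $\mathbf a$ is self-contained. Let $W=M\setminus\bigcup_uB_u$ and $\mathcal E=\{\boldsymbol\phi_W=1\}$. Since $\nu$ vanishes on $W$, we have $\mathrm Q_0(\mathcal E)\le\alpha$. Since $A_u\setminus W=B_u$, condition (5) gives $\mathcal E_u\subseteq\mathcal E$. The means $\mu^u$ and $\nu+h_u$ agree on $W$, so $\mathrm P_u(\mathcal E)=\mathrm Q_u(\mathcal E)$. Again Lemma 5 proves (8). ∎

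### A.6 Sharpness of Theorem 4(ii)

Let $\theta=\theta_0\mathbb 1_O$ for a box $O$. Let $\rho\ge0$, so that $q=q_0$, and let $\beta\to\infty$. Let $\boldsymbol\phi_W$ reject if some box $D$ with sides at most $L^2$ has
$$
\sum_{v\in D\cap W}\mathbf x_v>\big\{2q\,|D\cap W|\log(mL^{2d}/\alpha)\big\}^{1/2}.
$$
The sum has variance at most $q|D\cap W|$, so the test has level $\alpha$ by a union bound. The closed testing bound $\mathbf a(V)=\min\{|V\setminus W|:\boldsymbol\phi_W=0\}$ is valid, monotone and self-contained.

Suppose that $\boldsymbol\phi_W=0$, and put $\pi=|A\cap W|/|A|$. Take $D=A$ and divide by $\beta|A|$. Since $\sum_{v\in A}|\boldsymbol\varepsilon_v|=O_{\mathrm P}(|A|)$, we get, uniformly in $W$,
$$
\theta_0\pi\le(2q_0\pi/|O|)^{1/2}+o_{\mathrm P}(1).
$$
Hence $\pi\le1/\kappa+o_{\mathrm P}(1)$, that is, $\mathbf a(A)/|A|\ge1-1/\kappa-o_{\mathrm P}(1)$. ∎

## References

Andreella, A., Hemerik, J., Finos, L., Weeda, W., and Goeman, J. (2023). Permutation-based true discovery proportions for functional magnetic resonance imaging cluster analysis. *Statistics in Medicine*, 42:2311–2340.

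Arias-Castro, E., Candès, E. J., and Durand, A. (2011). Detection of an anomalous cluster in a network. *Annals of Statistics*, 39:278–304.

Arias-Castro, E. and Grimmett, G. R. (2013). Cluster detection in networks using percolation. *Bernoulli*, 19:676–719.

Benjamini, Y. and Bogomolov, M. (2014). Selective inference on multiple families of hypotheses. *Journal of the Royal Statistical Society B*, 76:297–318.

Benjamini, Y., Taylor, J., and Irizarry, R. A. (2019). Selection-corrected statistical inference for region detection with high-throughput assays. *Journal of the American Statistical Association*, 114:1351–1365.

Blanchard, G., Neuvial, P., and Roquain, E. (2020). Post hoc confidence bounds on false positives using reference families. *Annals of Statistics*, 48:1281–1303.

Chen, L. H. Y., Goldstein, L., and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer.

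Durand, G., Blanchard, G., Neuvial, P., and Roquain, E. (2020). Post hoc false positive control for structured hypotheses. *Scandinavian Journal of Statistics*, 47:1114–1148.

Enikeeva, F., Munk, A., Pohlmann, M., and Werner, F. (2020). Bump detection in the presence of dependency: Does it ease or does it load? *Bernoulli*, 26:3280–3310.

Fithian, W., Sun, D., and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

Friston, K. J., Worsley, K. J., Frackowiak, R. S., Mazziotta, J. C., and Evans, A. C. (1994). Assessing the significance of focal activations using their spatial extent. *Human Brain Mapping*, 1:210–220.

Goeman, J. J., Górecki, P., Monajemi, R., Chen, X., Nichols, T. E., and Weeda, W. (2023). Cluster extent inference revisited: quantification and localisation of brain activity. *Journal of the Royal Statistical Society B*, 85:1128–1153. arXiv:2208.04780.

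Goeman, J. J., Hemerik, J., and Solari, A. (2021). Only closed testing procedures are admissible for controlling false discovery proportions. *Annals of Statistics*, 49:1218–1238.

Goeman, J. J. and Solari, A. (2011). Multiple testing for exploratory research. *Statistical Science*, 26:584–597.

Goeman, J. J. and Solari, A. (2024). On selection and conditioning in multiple testing and selective inference. *Biometrika*, 111:393–416.

Green, A. and Taylor, J. (2025). Inference for location and height of peaks of a standardized field after selection. arXiv:2512.04059.

Heller, R., Meir, A., and Chatterjee, N. (2019). Post-selection estimation and testing following aggregate association tests. *Journal of the Royal Statistical Society B*, 81:547–573.

Périer, R., Blanchard, G., and Durand, G. (2026). On strongly coherent confidence envelopes for the false discoveries. arXiv:2610.22601.

Rosenblatt, J. D., Finos, L., Weeda, W. D., Solari, A., and Goeman, J. J. (2018). All-resolutions inference for brain imaging. *NeuroImage*, 181:786–796.

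Storey, J. D. (2002). A direct approach to false discovery rates. *Journal of the Royal Statistical Society B*, 64:479–498.

Vesely, A., Finos, L., and Goeman, J. J. (2023). Permutation-based true discovery guarantee by sum tests. *Journal of the Royal Statistical Society B*, 85:664–683.

Woo, C.-W., Krishnan, A., and Wager, T. D. (2014). Cluster-extent based thresholding in fMRI analyses: Pitfalls and recommendations. *NeuroImage*, 91:412–419.

Zrnic, T. and Fithian, W. (2024). Locally simultaneous inference. *Annals of Statistics*, 52:1227–1253.
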